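# A Short Derivation of Convex Envelopes for Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of a non-decreasing convex function of the rank and the squared Frobenius distance to a given matrix. Larsson and Olsson determined its convex envelope and the proximal operator of that envelope. Their proof uses three lemmas on ordered sequences, two inductions and a saddle point theorem. We obtain the same results from one observation: the singular values of any candidate solution cross the square roots of the rank weights at some level, and projecting this level onto fixed intervals gives a candidate that is at least as good. The argument treats the envelope and the proximal operator together, with no induction and no minimax theorem.

## 1 Introduction

Many problems in computer vision, such as structure from motion [1], ask for a low rank matrix close to a matrix of measurements. Without further constraints, a truncated singular value decomposition (SVD) gives the answer [2]. To include constraints it is useful to replace the objective by its convex envelope, that is, its largest convex minorant. This was done in [3] for a penalty proportional to the rank. Larsson and Olsson [4] treated the more general function

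$$f_g(X)=g(\operatorname{rank}(X))+\|X-X_0\|_F^2, \tag{1}$$

where

$$g(k)=\sum_{i=1}^k g_i,\qquad 0\le g_1\le\dots\le g_n<\infty. \tag{2}$$

Up to an additive constant, this covers every real-valued, non-decreasing convex $g$. They expressed the envelope and its proximal operator through maximizations over an auxiliary matrix $Z$, and determined the form of the maximizers.

The difficulty is that the singular values of $Z$ must be ordered, while their individually optimal values need not be. In [4] the sequence of individual optima is split into monotone pieces, and the constraints are followed from neighbor to neighbor along each piece. The journal version [5] reduces the search to one variable, still relying on the shape of that sequence. See [6, Section 4] for an account of this method and an extension to other penalties.

More direct arguments are known for a hard constraint $\operatorname{rank}(X)\le K$. Andersson, Carlsson and Olsson [7] compute the envelope by fixing the $K$th singular value of $Z$ and optimizing the others. For the proximal operator they return to the minimax argument and the structure result of [4]. A related calculation gives the $k$-support norm [8], and one-dimensional searches for that norm and the proximal operator of its square appear in [9, 10].

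In this paper we give a short proof for all weights (2). For an arbitrary $Z$ we take the level at which its singular values cross the sequence $\sqrt{g_i}$. This level plays the role of the $K$th singular value in [7]. Using it, we move all singular values towards their individual optima at once, and the ordering is preserved automatically. The results are those of [4], in a one-parameter form like that of [5, 7]. Our contribution is the proof.

**Notation.** All matrices are real and of a fixed size, with singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)\ge0$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\gamma_i=\sqrt{g_i}$. A number lies *between* $a$ and $b$ if it belongs to $[\min(a,b),\max(a,b)]$. Besides the SVD, the only matrix result we use is von Neumann's inequality $\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B)$, see [11], in the equivalent form

$$\|A-B\|_F^2\ge\sum_{i=1}^n(\sigma_i(A)-\sigma_i(B))^2. \tag{3}$$

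We also use that a finite convex function on the whole space is continuous and is the supremum of its affine minorants [12].

## 2 The Envelope and Its Proximal Operator

Both computations lead to the same maximization problem. Given a matrix with SVD $Y=U\operatorname{diag}(y_1,\dots,y_n)V^T$ and a parameter $0<\rho\le\infty$, put $c=1+1/\rho$ and

$$e(Z)=\sum_{i=1}^n\min(g_i,\sigma_i^2(Z)),\qquad \Phi_{Y,\rho}(Z)=e(Z)-c\,\|Z-Y\|_F^2. \tag{4}$$

Since $e$ is continuous and bounded, $\Phi_{Y,\rho}$ attains its maximum.

Let $b_i=(1+\rho)y_i$ if $\rho<\infty$, and $b_i=\infty$ if $\rho=\infty$. For $s\ge0$ define

$$P_i(s)=\min(b_i,\max(y_i,s)),\qquad Z_s=U\operatorname{diag}(P_1(s),\dots,P_n(s))V^T. \tag{5}$$

Thus $P_i$ is the projection onto the interval $[y_i,b_i]$. Both endpoints are non-increasing in $i$, so $P_i(s)$ is too, and $\sigma_i(Z_s)=P_i(s)$. We call the index $i$ *degenerate* if $\rho=\infty$ and $y_i=0$.

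**Theorem 1.** *Let $f_g$ be given by (1) and (2).*

*(a) The convex envelope of $f_g$ is*

$$f_g^{**}(X)=\mathcal R_g(X)+\|X-X_0\|_F^2,\qquad \mathcal R_g(X)=\max_Z\Phi_{X,\infty}(Z). \tag{6}$$

*(b) Let $Y$ and $0<\rho\le\infty$ be arbitrary, let $Z$ maximize $\Phi_{Y,\rho}$, and put*

$$s=\min_j\max(\sigma_j(Z),\gamma_j). \tag{7}$$

*Then $Z_s$ is also a maximizer, and $\sigma_i(Z)=P_i(s)$ for every non-degenerate $i$.*

*(c) Let $0<\rho<\infty$ and $Y=(X_0+\rho M)/(1+\rho)$. Then $\Phi_{Y,\rho}$ has a unique maximizer. It is of the form $Z_s$, and*

$$\operatorname*{argmin}_X\; f_g^{**}(X)+\rho\|X-M\|_F^2\;=\;M+\frac{X_0-Z_s}{\rho}. \tag{8}$$

The next three subsections prove the three parts.

### 2.1 The Affine Minorants

Part (a) is the conjugate calculation of [3, 4], which we write in terms of affine minorants. If $X$ has rank $k$, then (3) gives

$$g(k)+\|X-Z\|_F^2\ \ge\ \sum_{i\le k}g_i+\sum_{i>k}\sigma_i^2(Z)\ \ge\ e(Z). \tag{9}$$

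The indices with $\sigma_i^2(Z)>g_i$ form an initial segment. Truncating the SVD of $Z$ to these indices gives an $X$ with equality in (9). Hence the affine function

$$\ell_Z(X)=e(Z)-\|X-Z\|_F^2+\|X-X_0\|_F^2 \tag{10}$$

lies below $f_g$ and touches it. It is therefore the largest affine minorant of $f_g$ with gradient $2(Z-X_0)$. Every gradient occurs for some $Z$, so the convex envelope is $\sup_Z\ell_Z$. This is (6). □

### 2.2 The Maximizing Matrix

Fix $Y$ and $\rho$, and write $\Phi=\Phi_{Y,\rho}$. Consider the continuous functions

$$\phi_i(t)=\min(g_i,t^2)-c\,(t-y_i)^2,\qquad t\ge0. \tag{11}$$

For $t>\gamma_i$ the derivative is $2c(y_i-t)$. For $t<\gamma_i$ it is $2(cy_i-t/\rho)$, which has the sign of $b_i-t$ if $i$ is non-degenerate. In that case $\phi_i$ increases strictly up to the median of $y_i,\gamma_i,b_i$, namely

$$s_i=P_i(\gamma_i), \tag{12}$$

and decreases strictly after it. If $i$ is degenerate, the only change is that $\phi_i$ is constant up to $s_i$.

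**Lemma 1.** *Let $Z$ be any matrix and define $s$ by (7). Then $\Phi(Z)\le\Phi(Z_s)$. If equality holds, then $\sigma_i(Z)=P_i(s)$ for every non-degenerate $i$.*

*Proof.* Write $z_i=\sigma_i(Z)$. For all $i$ and $j$ we have $\min(z_i,\gamma_i)\le\max(z_j,\gamma_j)$, because $z_i\le z_j$ if $j\le i$ and $\gamma_i\le\gamma_j$ if $j\ge i$. Consequently

$$s\text{ lies between }z_i\text{ and }\gamma_i\text{ for every }i. \tag{13}$$

Since $P_i$ is monotone, $P_i(s)$ lies between $P_i(z_i)$ and $P_i(\gamma_i)=s_i$. Since $s_i\in[y_i,b_i]$, the projection $P_i(z_i)$ lies between $z_i$ and $s_i$. Thus $P_i(s)$ lies between $z_i$ and the peak $s_i$ of $\phi_i$.

It follows that $\phi_i(z_i)\le\phi_i(P_i(s))$, where for non-degenerate $i$ equality requires $z_i=P_i(s)$. Together with (3) this gives

$$\Phi(Z)\ \le\ \sum_{i=1}^n\phi_i(z_i)\ \le\ \sum_{i=1}^n\phi_i(P_i(s))\ =\ \Phi(Z_s), \tag{14}$$

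and both claims follow. □

Applying the lemma to a maximizer proves part (b).

### 2.3 The Proximal Operator

Part (c) rests on an instance of Moreau's decomposition [13], a version of which is applied to envelopes of this kind in [14]. We verify it directly.

The objective in (8) is continuous and strongly convex, so it has a unique minimizer $\hat X$. Put $\hat Z=X_0+\rho(M-\hat X)$. Comparing $\hat X$ with $\hat X+t(X-\hat X)$, using convexity and letting $t\downarrow0$, we get the first order condition

$$f_g^{**}(X)\ \ge\ f_g^{**}(\hat X)+2\langle\hat Z-X_0,\,X-\hat X\rangle\qquad\text{for all }X. \tag{15}$$

The right hand side is an affine minorant of $f_g$ with the same gradient as $\ell_{\hat Z}$, so it lies below $\ell_{\hat Z}$. In particular $f_g^{**}(\hat X)\le\ell_{\hat Z}(\hat X)$. By (6), this says that $\hat Z$ maximizes $e(Z)-\|Z-\hat X\|_F^2$. Therefore $\hat Z$ is the unique maximizer of

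$$e(Z)-\|Z-\hat X\|_F^2-\frac1\rho\|Z-\hat Z\|_F^2. \tag{16}$$

Since $\hat X+\hat Z/\rho=cY$, expanding the squares shows that (16) differs from $\Phi_{Y,\rho}(Z)$ by a constant. Part (b) and uniqueness now give $\hat Z=Z_s$, and the definition of $\hat Z$ gives (8). This completes the proof of Theorem 1. □

**Algorithm.** By Lemma 1, $Z_s$ maximizes $\Phi$ exactly when $s$ maximizes

$$h(s)=\sum_{i=1}^n\phi_i(P_i(s)),\qquad s\ge0. \tag{17}$$

The $i$th term is continuous and piecewise polynomial of degree at most two, with breakpoints among $y_i$, $\gamma_i$ and $b_i$. Beyond the last finite breakpoint $h$ is non-increasing. The same procedure therefore evaluates both (6) and (8):

1. Compute the SVD of $Y$.
2. Merge the three monotone lists $(y_i)$, $(\gamma_i)$ and $(b_i)$, omitting infinite entries.
3. Starting from $0$, maximize $h$ on each resulting bounded interval by checking the endpoints and any interior stationary point. Return $Z_s$ for the best $s$.

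Passing an entry of the merged list changes only one term of $h$. Given the $\gamma_i$, steps 2 and 3 thus take $O(n)$ arithmetic operations.

## 3 Comparison to [4]

Part (a) is equations (9)–(10) of [4], and part (c) contains equations (31)–(33) there. We now check that the three lemmas of [4] can be read off from part (b), so that nothing has been lost. Let $Z$ be a maximizer, with singular values $z_i$ and level $s$ given by (7). The numbers $s_i$ in (12) are the unconstrained optima of [4].

**The proximal operator.** Let $\rho<\infty$, so that $z_i=P_i(s)$ for all $i$. If $z_i>s$, then (13) gives $\gamma_i\le s<y_i=z_i$. If $z_i<s$, it gives $z_i=b_i<s\le\gamma_i$. In both cases $z_i=P_i(\gamma_i)=s_i$.

Hence $z_i=s_i$ outside the block of consecutive indices where $z_i=s$. If there are no such indices, any single index can serve as the block. Since $Z$ is optimal, the common value on the block maximizes the corresponding sum of the $\phi_i$ among the values that preserve the ordering. This is Lemma 3 of [4].

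**The envelope.** Let $\rho=\infty$ and $Y=X$. Suppose first, as in [4], that all $y_i>0$. Then $z_i=\max(y_i,s)$. Let $k$ be the number of indices with $y_i>s$, and let $k_0$ be an index minimizing $s_i=\max(y_i,\gamma_i)$. Since $z_j\ge y_j$ for all $j$, (7) gives $s\ge s_{k_0}\ge y_{k_0}$, so $k<k_0$. For $i\le k$, (13) gives $\gamma_i\le s<y_i$. The singular values of both $Z$ and $Z_s$ are therefore

$$y_i=s_i\quad\text{for }i\le k,\qquad\qquad s\quad\text{for }i>k. \tag{18}$$

This contains Lemmas 1 and 2 and equation (24) of [4].

If some $y_i$ vanish, [4] asserts only that a maximizer of this form exists. To obtain one, start from a maximizer of the form $Z=Z_t$. Then $z_j\ge y_j$ still holds, and the same argument gives (18) for the maximizer $Z_s$.

Lemma 1 thus replaces all three lemmas of [4], together with their inductions and the splitting of $(s_i)$ into monotone pieces. The first order condition (15) replaces the saddle point theorem.
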